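\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\col}{\mathrm{col}}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\calj}{\mathcal{J}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\calh}{\mathcal{H}}
\newcommand{\itm}[1]{\par\smallskip\noindent[{\bf #1}]\ }

\begin{document}

\title{Interturn Faults in IPMSMs: Sharp Limits on the Circulating Current and a Taut String-based Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far \emph{any} controller can reduce the current circulating in an inter-turn short circuit of a three-phase permanent magnet synchronous motor that must keep producing torque. The model includes stator resistance, saliency and saturation. If the torque stays above a positive level, the peak of this current is at least $2/\sqrt{4+\pi^2}$ times its value under optimal field weakening. If, moreover, the fault loop has no leakage inductance, its heat is at least $8/\pi^2$ times the field weakening value. Both constants are sharp. For such a loop, at constant speed, with a strictly convex constant torque curve and no current or voltage limit, we construct the optimal controller. Its torque is ripple-free, and it minimizes every even convex cost of the circulating current at once. With leakage, at constant speed and without voltage limit, the infimum of the heat is the value of a scalar convex problem. Finally, if the torque may vanish periodically, the circulating current can be driven to \emph{zero} with nonzero mean torque when the limit on the magnetizing current exceeds the characteristic current of the motor, and cannot when the limit is smaller. The controllers use the motor model, the rotor position and speed, and the identity of the faulty phase. With leakage they also use one fault-dependent constant.
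\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} inter-turn short-circuit fault (ITSCF) turns part of the winding of a permanent magnet synchronous motor (PMSM) into a closed loop of low resistance. The rotating flux drives a large current around this loop, and the resulting heat damages the neighboring turns. Ortega \emph{et al.} \cite{ORTetal} showed that, after a change of coordinates, a faulty interior PMSM (IPMSM) obeys the equations of a healthy one. They used this fact to reconstruct on-line the product of the fault current and the fraction of shorted turns. Such a diagnosis is made in order to stop the fault from spreading, preferably without stopping the drive. This raises the question addressed here: how small can the current in the short be made while the motor still delivers torque?

Previous work on this question has followed two routes; see \cite{ZEZmit} for a review.

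\itm{W1} Redundant hardware. The flux through the shorted turns is reduced by shorting the faulty winding or by injecting current into it \cite{MITetal,WANetal}, while additional phases produce the torque \cite{WANATAHOW}. A standard three-phase drive has no spare phases, and shorting its terminals \cite{WELetal} removes the propulsion.

\itm{W2} Control of the standard drive. The usual remedy is to move the \emph{constant} $dq$ current references, either to weaken the field \cite{CINetal} or to minimize the total resistive loss \cite{ZEZmit}. Optimization-based control with a detailed model of a given machine has also been reported \cite{FORetal}. These designs show what a particular controller achieves. They leave open whether unbalanced currents, harmonic injection or any other strategy could do much better.

\smallskip
We know of no earlier lower bound that holds for all controllers. This paper gives such bounds, together with controllers that reach or approach them. The heat in the short splits exactly into a load part, no larger than what healthy turns would dissipate at the same phase current, and a \emph{circulating} part (Lemma \ref{lem1}). Our results concern the latter. We call the fault loop \emph{resistive} if its leakage inductance is zero.

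\itm{S1} \emph{Sharp limits} (Proposition \ref{pro1}). Let the torque stay above a positive level and the rotor have a positive mean speed. Then no controller brings the peak circulating current below $0.537$ times that of optimal field weakening. For a resistive loop, no controller brings the heat below $8/\pi^2\approx0.81$ times that of field weakening.

\itm{S2} \emph{Near optimality of constant references} (Proposition \ref{pro2}). Consider an unsaturated motor with a resistive loop at constant speed. For every bounded ripple-free operation there is a constant reference with the same torque, no larger mean square magnetizing current or voltage, and at most $5/4$ times the heat.

\itm{S3} \emph{The exact optimum at constant speed} (Propositions \ref{pro3} and \ref{pro4}). For a resistive loop and no current or voltage limit, the optimal flux of the faulty phase is an explicit taut string, and it is realized with ripple-free torque. This needs a convexity assumption that holds for every unsaturated motor with $L_q>L_d$. For an inductive loop and no voltage limit, the problem reduces exactly to a scalar convex one, even if the admissible set of fluxes is not convex.

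\itm{S4} \emph{Propulsion with no circulating current} (Proposition \ref{pro5}). Once the torque is allowed to vanish twice per electrical turn, the circulating current can be removed altogether. The threshold on the magnetizing current limit is the characteristic current.

\smallskip
A related argument shows that, in an unsaturated motor turning forward with torque above a positive level, no controller can hide the fault from the observer of \cite{ORTetal} (Proposition \ref{pro6}).

Several ingredients are known. The healthy coordinates are those of \cite[Lemma 1]{ORTetal}, and the fault current equation \eqref{ifeq} appears in \cite{ZEZmod,ZEZmit}. The optimality of a taut string for all convex costs is classical, see \cite{LIFSET}. Identity \eqref{hur} adapts the completion of squares in Hurwitz's proof of the isoperimetric inequality \cite[Sec. 7.7]{HLP}. The characteristic current is familiar from field weakening \cite{SOOMIL}.

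Section \ref{sec2} gives the model and the problem. Section \ref{sec3} proves the lower bounds, and Sections \ref{sec4} and \ref{sec5} present the two controllers. Section \ref{sec6} returns to fault detection, Section \ref{sec7} gives numerical examples and Section \ref{sec8} concludes. Appendix \ref{appa} lists the acronyms and Appendix \ref{appb} constructs the optimal path.

\section{Fault Model and Problem Formulation}
\label{sec2}

We write $a\wedge b:=a_1b_2-a_2b_1$ and
$$
\calj:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad n(\theta):=\begin{bmatrix}\cos\theta\\-\sin\theta\end{bmatrix}.
$$
A prime on a signal denotes $d/d\theta$. A function is \emph{antiperiodic} if $g(\theta+\pi)=-g(\theta)$. The symbol $\av{g}$ denotes the limit of $\frac1t\int_0^tg$ along a sequence of times tending to infinity. Each statement holds for every sequence along which its averages exist, and in the proofs we pass to subsequences when needed. No periodicity is assumed.

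\subsection{Model of the faulty motor}

Let a fraction $\eta\in(0,1]$ of the turns of phase $A$ be shorted through a resistance $R_f\ge0$ carrying the current $i_f$. With $i_a:=n^\top i_{dq}$ and $\dot\theta=\omega$, the model is
\begin{subequations}\label{sys}
\begin{align}
x&:=i_{dq}+\tfrac{2\eta}{3}\,n\,i_f=\nabla H(\psi),\label{sysa}\\
\dot\psi&=-R_sx-\omega\calj\psi+v_{dq},\label{sysb}\\
0&=\eta R_si_a+(\eta R_s+R_f)i_f+\tfrac{d}{dt}\big(\eta\,n^\top\psi+L_\ell i_f\big).\label{sysc}
\end{align}
\end{subequations}
Here $\theta$ is the electrical angle, $\psi$ the $dq$ flux, $x$ the magnetizing current and $R_s>0$ the stator resistance. The constant $L_\ell\ge0$ is the leakage inductance of the shorted turns. The signals $v_{dq}$ and $\omega$ are measurable and locally bounded. The magnetic energy $H$ \cite{JEBetal} is $C^2$, is even in $\psi_q$, and satisfies
$$
L_M^{-1}I_2\le\nabla^2H\le L_m^{-1}I_2
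$$
for some $L_m,L_M>0$. We call the motor \emph{unsaturated} if
\begin{equation}\label{lin}
\psi=\col(L_dx_d+\phi,\;L_qx_q),\quad L_q\ge L_d>0,\;\phi>0 .
\end{equation}
In that case \eqref{sys} is the model of \cite[App. E]{ORTetal}, where $x$ is denoted $i_{\alpha\beta}$, with the quantity $L_\ell=\frac23\eta^2(L_{AA}-L_d\cos^2\theta-L_q\sin^2\theta)$ taken constant.

Put $v_a:=n^\top v_{dq}$. From \eqref{sysb} we get $\frac{d}{dt}(n^\top\psi)=v_a-R_sn^\top x$, so \eqref{sysc} is equivalent to
\begin{equation}\label{ifeq}
L_\ell\frac{di_f}{dt}+R_ii_f=-\eta v_a,
\end{equation}
where $R_i:=\eta R_s(1-\frac{2\eta}{3})+R_f>0$. The input power is therefore
\begin{align*}
\tfrac32v_{dq}^\top i_{dq}={}&\tfrac32R_s|x|^2+R_ii_f^2\\
&+\tfrac{d}{dt}\big(\tfrac32H+\tfrac12L_\ell i_f^2\big)+\tfrac32\,\omega\,\psi\wedge x .
\end{align*}
With $n_p$ pole pairs, the electromagnetic torque is thus $\frac32n_p\tau$, where
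$$
\tau:=\psi\wedge x .
$$
We refer to $\tau$ as the torque. It depends on $x$ rather than on $i_{dq}$, in agreement with \cite[Eq. (7)]{ZEZmit}.

\subsection{Heat in the fault loop}

The power dissipated in the shorted turns and in the fault resistance is
$$
P:=\eta R_s(i_a+i_f)^2+R_fi_f^2 .
$$
Define the constants
\begin{gather*}
R_c:=\eta R_s+R_f,\qquad k:=\frac{\eta R_s}{R_c}\in(0,1],\\
L_c:=\frac{L_\ell}{1-2\eta k/3},\qquad \varepsilon:=\frac{kL_c}{\eta}.
\end{gather*}
The next lemma removes the resistive voltage drop from the problem, with no approximation.

\begin{lemma}\label{lem1}
Define the circulating current $i_c:=i_f+ki_a$, the flux $\chi:=\psi-\varepsilon x$ and its projection
\begin{equation}\label{w}
w:=-n^\top\chi=\chi_q\sin\theta-\chi_d\cos\theta .
\end{equation}
Then $\tau=\chi\wedge x$ and
\begin{gather}
P=R_ci_c^2+(1-k)\,\eta R_si_a^2,\label{split}\\
L_c\frac{di_c}{dt}+R_ci_c=\eta\dot w.\label{loop}
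\end{gather}
\end{lemma}

\begin{IEEEproof}
The first claim follows from $x\wedge x=0$, and \eqref{split} by completing the square in $i_f$. From \eqref{sysa} we have $i_c=(1-2\eta k/3)i_f+k\,n^\top x$. Hence $\eta n^\top\psi+L_\ell i_f=L_ci_c-\eta w$, and \eqref{sysc} becomes \eqref{loop}.
\end{IEEEproof}

The last term of \eqref{split} is at most the loss $\eta R_si_a^2$ of the same turns without a fault, and it is zero if $R_f=0$. We measure the fault by the \emph{circulating heat} and the \emph{peak current}
$$
\calh:=R_c\av{i_c^2},\qquad I_c:=\lim_{t\to\infty}\operatorname*{ess\,sup}_{r\ge t}|i_c(r)| .
$$
Every lower bound on $\calh$ is also one on $\av P$.

Throughout the paper we assume $\varepsilon<L_m$, which is automatic for a resistive loop. Then $x$ and $\chi$ are gradients of strongly convex functions of $\psi$ with bounded Hessians. Consequently $\psi$, $x$ and $\chi$ are related by bi-Lipschitz bijections of $\rea^2$. These commute with the reflection in the $d$ axis, so $\chi_q=0$ if and only if $x_q=0$. In particular,
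\begin{equation}\label{axis}
\chi_q=0\quad\Longrightarrow\quad\tau=0 .
\end{equation}

\subsection{Fault mitigation problem}

Requirements on $\tau$ and limits on $x$ confine $\chi(t)$ to a set $\calk\subset\rea^2$. The problem is to minimize $\calh$ or $I_c$ over all voltages that keep $\chi(t)$ in $\calk$. By the following lemma, it is enough to design a path for $\chi$.

\begin{lemma}\label{lem2}
Let $\chi^\star(\theta)$ be Lipschitz and periodic, with associated signals $\psi^\star$, $x^\star$ and $w^\star$. Let $i_c^\star$ solve \eqref{loop} with $w=w^\star$. Under the control
\begin{equation}\label{con}
v_{dq}=\omega\big[\psi^{\star\prime}(\theta)+\calj\psi^\star(\theta)\big]+R_sx^\star(\theta),
\end{equation}
the path is invariant. Moreover, $\chi-\chi^\star$ and $i_c-i_c^\star$ tend to zero exponentially, for all initial conditions and speed profiles.
\end{lemma}

\begin{IEEEproof}
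We use the contraction behind \cite[Prop. 1]{ORTetal}. Denoting errors by a tilde,
$$
\tfrac12\tfrac{d}{dt}|\tilde\psi|^2=-R_s\tilde\psi^\top\tilde x\le-\tfrac{R_s}{L_M}|\tilde\psi|^2 .
$$
This proves the claims on $\chi$. If $L_c=0$, then $R_c\tilde i_c=\eta R_sn^\top\tilde x$. Otherwise $\zeta:=L_c\tilde i_c-\eta\tilde w$ obeys $L_c\dot\zeta=-R_c(\zeta+\eta\tilde w)$. In both cases $\tilde i_c$ decays exponentially.
\end{IEEEproof}

Our benchmark is \emph{balanced operation}, in which $\chi\equiv\chi_0$ and $\omega>0$ are constant. By \eqref{loop}, the steady state $i_c$ is then a sinusoid, with amplitude and heat
\begin{equation}\label{bal}
I_b(\chi_0)=\frac{\eta\omega|\chi_0|}{R_c\sqrt{1+\beta^2}},\qquad \calh_b(\chi_0)=\tfrac12R_cI_b^2(\chi_0),
\end{equation}
where $\beta:=\omega L_c/R_c$. \emph{Optimal field weakening} selects a point of $\calk$ of least norm $\Lambda:=\min_{\calk}|\chi|$. We denote the resulting values in \eqref{bal} by $I_{fw}$ and $\calh_{fw}$.

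\section{Two Bounds Valid for All Controllers}
\label{sec3}

\subsection{Torque bounded away from zero}

\begin{proposition}\label{pro1}
Let $\calk$ be a closed set that misses one of the two half-axes $\{\chi_q=0,\ \pm\chi_d\ge0\}$. By \eqref{axis}, this holds whenever $\tau\ge T>0$ on $\calk$. Consider any solution of \eqref{sys} with $\chi(t)\in\calk$ and $\theta(t)/t\to\bar\omega>0$. Evaluate $\beta$, $I_{fw}$ and $\calh_{fw}$ at the speed $\bar\omega$.
\itm{(i)} The circulating current satisfies
\begin{equation}\label{master}
R_c\av{|i_c|}+\tfrac2\pi\bar\omega L_cI_c\ \ge\ \tfrac2\pi\eta\bar\omega\Lambda ,
\end{equation}
where the second term is absent if $L_c=0$.
\itm{(ii)} Its peak satisfies
$$
I_c\ \ge\ \frac{\sqrt{1+\beta^2}}{\beta+\pi/2}\,I_{fw}\ \ge\ \frac{2}{\sqrt{4+\pi^2}}\,I_{fw}.
$$
\itm{(iii)} If $L_\ell=0$, then $\calh\ge\frac{8}{\pi^2}\calh_{fw}$.
\itm{(iv)} The constants are sharp. For an unsaturated motor with $L_d=L_q$ and $\calk=\{\tau=T\}$, smooth periodic paths at constant speed come arbitrarily close to the first bound in (ii) and to the bound in (iii). The two bounds in (ii) coincide at $\beta=2/\pi$.
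\end{proposition}

\begin{IEEEproof}
Since $\calk$ misses a half-axis, $\Lambda>0$ and $\arg\chi$ has a bounded continuous branch on $\calk$. The angle $\alpha:=\theta+\arg\chi$ thus satisfies $\alpha(t)/t\to\bar\omega$, and \eqref{w} reads $w=-|\chi|\cos\alpha$. For large $j$, let $t_j$ be the first time at which $\alpha=j\pi$. Then $t_j/j\to\pi/\bar\omega$. The values $w(t_j)$ alternate in sign and have modulus at least $\Lambda$. Integrating \eqref{loop} gives
$$
2\eta\Lambda\le R_c\int_{t_j}^{t_{j+1}}|i_c|\,dt+L_c\big(|i_c(t_j)|+|i_c(t_{j+1})|\big).
$$
Summing over $j$ and dividing by the elapsed time yields (i).

The first inequality of (ii) follows from \eqref{master} and $\av{|i_c|}\le I_c$. The second is the Cauchy--Schwarz inequality for the vectors $(1,\beta)$ and $(\pi/2,1)$, with equality at $\beta=2/\pi$. Claim (iii) follows from \eqref{master} and $\av{i_c^2}\ge\av{|i_c|}^2$.

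In (iv), $\calk$ is the line $\chi_q=\Lambda$. Take a smooth antiperiodic $u$ with $|u|\le1$ and $u=1$ on $[\delta-\pi/2,\pi/2]$. Its antiperiodic primitive $W$ satisfies $W(\pi/2)\to\pi/2$ as $\delta\to0$. Set
$$
w=c\,(W+\beta u),\qquad c:=\frac{\Lambda}{W(\pi/2)+\beta}.
$$
Since $w(\pi/2)=\Lambda$, the function $\chi_d=(\Lambda\sin\theta-w)/\cos\theta$ is smooth and $\pi$-periodic, and it realizes $w$. The periodic solution of \eqref{loop} is $i_c=\eta\omega cu/R_c$. Letting $\delta\to0$ proves the claim.
\end{IEEEproof}

\begin{remark}
For a resistive loop, any gain in heat requires knowing which phase is faulty. Let $w_1,w_2,w_3$ be the projections \eqref{w} for the three phases. Then
$$
\textstyle\sum_j\dot w_j^2=\tfrac32\big|\tfrac{d}{dt}(e^{\calj\theta}\chi)\big|^2\ge\tfrac32\Lambda^2\dot\alpha^2 .
$$
Hence every flux trajectory in Proposition \ref{pro1} gives $\calh\ge\calh_{fw}$ for at least one of the three fault locations.
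\end{remark}

\subsection{Ripple-free torque}

Deep field weakening raises the copper loss, so in practice a compromise is sought \cite{ZEZmit}. The next result covers all such compromises, because it compares a trajectory with its own mean.

\begin{proposition}\label{pro2}
Let $\omega>0$ be constant, and consider any solution of \eqref{sys} with $\chi$ bounded and $\av{w'^2}$ finite.
\itm{(i)} We have
$$
\av{w'^2}\ \ge\ \tfrac25|\av\chi|^2+\av{\chi\wedge\chi'} .
$$
\itm{(ii)} If $L_\ell=0$ and $\chi$ stays on an embedded $C^1$ image of a compact interval, then $\calh\ge\frac45\calh_b(\av\chi)$.
\itm{(iii)} Suppose $L_\ell=0$, the motor is unsaturated and $\tau\equiv T>0$. Then there is a balanced operation $(\chi_0,x_0,v_0)$ with torque $T$ such that
$$
|x_0|^2\le\av{|x|^2},\quad|v_0|^2\le\av{|v_{dq}|^2},\quad\calh_b(\chi_0)\le\tfrac54\calh .
$$
The factor $5/4$ cannot be replaced by a number smaller than $\pi^2/8\approx1.234$.
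\end{proposition}

\begin{IEEEproof}
Let $z:=\chi_d\sin\theta+\chi_q\cos\theta$, so that $e^{\calj\theta}\chi=\col(-w,z)$. Differentiation gives $\chi\wedge\chi'=zw'-wz'-w^2-z^2$, that is,
\begin{equation}\label{hur}
w'^2=w^2+(z-w')^2+\chi\wedge\chi'+(wz)' .
\end{equation}
Fix a unit vector $e$, and define $w_e,z_e$ like $w,z$ with $e$ in place of $\chi$. Then $z_e'=-w_e$ and $\av{w_e^2}=\av{z_e^2}=\frac12$. Moreover,
$$
e^\top\chi=w_ew+z_ez=2w_ew+z_e(z-w')+(z_ew)' .
$$
Derivatives of bounded signals have zero mean. The Cauchy--Schwarz inequality and \eqref{hur} therefore give
\begin{align*}
(e^\top\av\chi)^2&\le\av{4w_e^2+z_e^2}\,\av{w^2+(z-w')^2}\\
&=\tfrac52\big(\av{w'^2}-\av{\chi\wedge\chi'}\big),
\end{align*}
which proves (i).

In (ii) we can write $\chi=\gamma(s(\theta))$, with $\gamma$ the embedding. The integral of $\chi\wedge\chi'$ equals the integral of $\gamma\wedge\frac{d\gamma}{ds}$ between two values of $s$, so it is bounded. Thus $\av{\chi\wedge\chi'}=0$, and (ii) follows from $\calh=\eta^2\omega^2\av{w'^2}/R_c$ and \eqref{bal}.

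In (iii), $\tau=[\phi-(L_q-L_d)x_d]x_q$. Hence $\chi$ stays on a line or on one branch of a hyperbola, and (ii) applies. The point $\av\chi$ lies in the convex hull of that curve, where $\tau\ge T$. By \eqref{sysb} and \eqref{lin}, balanced operation at this point has current $\av x$ and voltage $\av{v_{dq}}$. Jensen's inequality and (ii) give the three bounds there. Now scale $x_q$ down until $\tau=T$. This does not increase $|x|$ or $|\psi|$, nor the balanced voltage, whose square is $R_s^2|x|^2+\omega^2|\psi|^2+2R_s\omega\tau$. The last claim follows from Proposition \ref{pro1}(iv).
\end{IEEEproof}

\section{A Taut String-based Solution}
\label{sec4}

Proposition \ref{pro1} is sharp over the class of all motors. We now find the exact optimum for a \emph{given} motor. In this section $\omega>0$ is constant and a torque level $T>0$ is fixed.

\subsection{Proposed flux path}

\begin{assumption}\label{ass1}
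There are $s_\infty\in\rea$ and a $C^2$ function $\Gamma:(-\infty,s_\infty)\to(0,\infty)$, with $\Gamma_s>0$, $\Gamma_{ss}>0$ and $\Gamma(s)\to\infty$ as $s\to s_\infty$, such that $\tau=T$ on the graph $\chi_q=\Gamma(\chi_d)$. Moreover, $\{\tau\ge T\}\subset\calg\cup(-\calg)$, where $\calg$ is the epigraph of $\Gamma$.
\end{assumption}

Every unsaturated motor with $L_q>L_d$ satisfies the assumption, with $\Gamma(s)=b/(s_\infty-s)$ and
\begin{equation}\label{hyp}
s_\infty=\frac{\phi(L_q-\varepsilon)}{L_q-L_d},\quad b=\frac{T(L_d-\varepsilon)(L_q-\varepsilon)}{L_q-L_d}.
\end{equation}
Indeed, $\tau\ge T$ is then equivalent to $\chi_q(s_\infty-\chi_d)\ge b$. The lower component of this set lies in $-\calg$ because $s_\infty>0$.

On the graph, $w$ takes the values
$$
f(\theta,s):=\Gamma(s)\sin\theta-s\cos\theta .
$$
For $\theta\in(0,\pi/2)$, let $m(\theta):=\min_sf(\theta,s)$. This function is an obstacle for $w$: along any trajectory in $\calg$,
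\begin{equation}\label{obs}
(-1)^jw(\theta+j\pi)\ge m(\theta),\qquad\theta\in(0,\tfrac\pi2),\ j\in\mathbb Z.
\end{equation}
Let $\Lambda:=\min_\calg|\chi|$, and define
\begin{equation}\label{kappa}
\kappa:=\sup_{\theta_1,\theta_2\in(0,\pi/2)}\frac{m(\theta_1)+m(\theta_2)}{\pi+\theta_1-\theta_2}.
\end{equation}
The next lemma is proved in Appendix \ref{appb}.

\begin{lemma}\label{lem3}
Let Assumption \ref{ass1} hold.
\itm{(i)} The supremum \eqref{kappa} is attained at a unique pair $\theta_1<\theta_2$, and $m'(\theta_1)=\kappa=-m'(\theta_2)$. On $[\theta_1,\theta_2]$ we have $m''<0$, and $m$ attains its maximum $\Lambda$ at a point $\theta_0\in(\theta_1,\theta_2)$.
\itm{(ii)} The antiperiodic function defined by
\begin{equation}\label{string}
w^\star(\theta):=\begin{cases}m(\theta),&\theta\in[\theta_1,\theta_2],\\ m(\theta_2)-\kappa(\theta-\theta_2),&\theta\in[\theta_2,\theta_1+\pi]\end{cases}
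\end{equation}
has a Lipschitz derivative.
\itm{(iii)} There is a Lipschitz $\pi$-periodic function $s^\star$ with values in $(-\infty,s_\infty)$ such that $f(\theta,s^\star(\theta))=w^\star(\theta)$ for all $\theta$.
\end{lemma}

The graph of $w^\star$ is a string pulled taut over the obstacles \eqref{obs}. Claim (iii) shows that it can be followed with bounded voltage and without leaving the constant torque curve. The proposed path is
\begin{equation}\label{path}
\chi^\star:=\col\big(s^\star,\Gamma(s^\star)\big),
\end{equation}
and we put $E^\star:=\frac1\pi\int_0^\pi(w^{\star\prime})^2d\theta$.

For the motor \eqref{hyp} the formulas are explicit. We have $m=\sqrt{2b\sin2\theta}-s_\infty\cos\theta$, and $s_\infty-s^\star=\sqrt{b\tan\theta}$ on $[\theta_1,\theta_2]$. On $[\theta_2,\theta_1+\pi]$,
$$
s_\infty-s^\star=\frac{g-\sqrt{g^2-2b\sin2\theta}}{2\cos\theta},\quad g:=w^\star+s_\infty\cos\theta,
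$$
with a removable singularity at $\theta=\pi/2$.

\subsection{Resistive fault loop}

\begin{proposition}\label{pro3}
Let $L_\ell=0$ and let Assumption \ref{ass1} hold. Define $i_c^\star:=\eta\omega w^{\star\prime}/R_c$.
\itm{(i)} The control \eqref{con}, \eqref{path} is bounded and does not depend on $\eta$ or $R_f$. For all initial conditions it ensures $\tau\to T$ and $i_c-i_c^\star\to0$ exponentially.
\itm{(ii)} Consider any solution of \eqref{sys} with $\tau\ge T$ on a half-turn $D=[\theta_0+j\pi,\theta_0+(j+1)\pi]$. Then
\begin{equation}\label{opt}
\int_DF(i_c)\,d\theta\ \ge\ \int_DF(i_c^\star)\,d\theta
\end{equation}
for every even convex $F:\rea\to\rea$. In particular, under either of the constraints $\tau\ge T$ and $\tau\equiv T$,
$$
\min\calh=\frac{\eta^2\omega^2}{R_c}E^\star,\qquad\min I_c=\frac{\eta\omega}{R_c}\kappa .
$$
\itm{(iii)} We have $8/\pi^2\le\min\calh/\calh_{fw}<1$. For each unsaturated motor with $L_q>L_d$, this ratio tends to $8/\pi^2$ as $T\to0$.
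\end{proposition}

\begin{IEEEproof}
Claim (i) follows from Lemmas \ref{lem2} and \ref{lem3}, since $\varepsilon=0$.

For (ii), the closed sets $\calg$ and $-\calg$ are disjoint, so $\chi$ stays in one of them. As $F$ is even, we may change the sign of $\chi$ and assume \eqref{obs}. We absorb the factor $\eta\omega/R_c$ into $F$. Since $w'$ is bounded on $D$, mollification allows us to take $F\in C^2$. The function $y:=\frac{dF}{du}(w^{\star\prime})$ is then Lipschitz. It vanishes at both ends of $D$, because $w^{\star\prime}$ does. Convexity and integration by parts give
\begin{align*}
\int_D\big[F(w')-F(w^{\star\prime})\big]&\ge\int_Dy\,(w-w^\star)'\\
&=-\int_Dy'\,(w-w^\star).
\end{align*}
On the straight parts of the string, $y'=0$. On the translates of $[\theta_1,\theta_2]$ by even multiples of $\pi$ we have $y'\le0$ and, by \eqref{obs}, $w\ge w^\star$. On the odd translates both inequalities are reversed. The last expression is therefore nonnegative, which is \eqref{opt}.

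The choice $F(u)=u^2$ gives the minimal heat. The choice $F(u)=\max\{|u|-c,0\}$, with $0<c<\eta\omega\kappa/R_c$, gives the minimal peak. Both are attained on the path \eqref{path}, where $\tau\equiv T$.

The lower bound in (iii) is Proposition \ref{pro1}(iii). For $F(u)=u^2$, equality in \eqref{opt} forces $w'=w^{\star\prime}$, which fails for a sinusoid. This gives the strict upper bound. Finally, for \eqref{hyp} we have $m>0$ exactly when $\tan\theta>s_\infty^2/(4b)$, and Appendix \ref{appb} shows that $m(\theta_1),m(\theta_2)>0$. Thus $\theta_2-\theta_1\to0$ as $T\to0$. The ratio equals $2E^\star/\Lambda^2$, and $E^\star\le\kappa^2\le4\Lambda^2/(\pi+\theta_1-\theta_2)^2$, so the limit follows.
\end{IEEEproof}

\subsection{Inductive fault loop}

When $L_\ell>0$, the infimum of the heat can be characterized with no convexity assumption. For a nonempty set $\calk$, let
$$
m_\calk(\theta):=\inf_{\chi\in\calk}\big(-n(\theta)^\top\chi\big)\in[-\infty,\infty).
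$$
Define
\begin{equation}\label{cvx}
E_\beta:=\min\Big\{\frac1\pi\int_0^\pi W'^2d\theta\;:\;W+\beta W'\ge m_\calk\ \text{a.e.}\Big\},
\end{equation}
where $W$ ranges over the antiperiodic functions in $H^1_{loc}(\rea)$. The cost is a squared Hilbert norm on this space. The feasible set is closed and convex, and any constant $\chi\in\calk$ generates an element of it. Hence the minimum exists.

\begin{proposition}\label{pro4}
Let $L_\ell>0$, and suppose that any two points of $\calk$ can be joined by a Lipschitz path in $\calk$.
\itm{(i)} The infimum of $\calh$ over all solutions with $\chi$ bounded and $\chi(t)\in\calk$ equals $\eta^2\omega^2E_\beta/R_c$. It is approached by Lipschitz $\pi$-periodic paths.
\itm{(ii)} If Assumption \ref{ass1} holds and $\calk$ is the graph of $\Gamma$, then
$$
\frac{E^\star}{1+C\beta^2}\le E_\beta\le\frac{E^\star}{1+\beta^2},\qquad C:=\frac{\int_0^\pi(w^{\star\prime\prime})^2}{\int_0^\pi(w^{\star\prime})^2}.
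$$
The heat on the path \eqref{path} is at most $(1+C\beta^2)/(1+\beta^2)$ times the infimum.
\end{proposition}

\begin{IEEEproof}
Given a solution, put $u:=R_ci_c/(\eta\omega)$ and $W:=w-\beta u$. By \eqref{loop}, $W'=u$ and $W+\beta W'=w$, so $W$ and $u$ are bounded. After shifting $\theta$ by a multiple of $2\pi$, define on $[0,2\pi]$
$$
W_N(\theta):=\frac1N\sum_{j=0}^{N-1}(-1)^jW(\theta+j\pi).
$$
Since $n$ is antiperiodic, $W_N+\beta W_N'\ge m_\calk$. Also $W_N(\theta)+W_N(\theta+\pi)=O(1/N)$, and by Jensen's inequality
$$
\int_0^\pi W_N'^2\le\frac1N\int_0^{N\pi}u^2 .
$$
Let $N\to\infty$ along the averaging sequence. A weak $H^1$ limit point of $W_N$ is feasible in \eqref{cvx}, and its cost is at most $\av{u^2}$. This proves the lower bound in (i).

Conversely, let $W$ be the minimizer and put $w:=W+\beta W'$. For almost every $\theta$ we have
$$
m_\calk(\theta)\le w(\theta)\le-m_\calk(\theta+\pi).
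$$
As $\calk$ is connected, $w(\theta)$ lies in the closure of $-n(\theta)^\top\calk$. Let $\chi_1,\chi_2,\dots$ be dense in $\calk$. By dominated convergence, $\min_{j\le N}|w+n^\top\chi_j|\to0$ in $L^2(0,\pi)$. Thus $w$ is approximated in $L^2$ by $-n^\top\chi$, with $\chi(\theta)$ measurable and taking finitely many values in $\calk$.

Changing $\chi$ on a set of small measure makes it a step function. Replacing its jumps, including the one at $\theta=\pi$, by fast Lipschitz paths in $\calk$ makes it Lipschitz and $\pi$-periodic. Both changes are arbitrarily small in $L^2$. In steady state, the $h$-th harmonic of $u$ has $h/\sqrt{1+\beta^2h^2}\le1/\beta$ times the amplitude of that of $w$. Hence $\av{u^2}$ is continuous in $w\in L^2$, and Lemma \ref{lem2} completes the proof of (i).

The same harmonic gains show that the path \eqref{path} has $\av{u^2}\le E^\star/(1+\beta^2)$. For the lower bound in (ii), let $y:=w^{\star\prime}$. On $[0,\pi]$, the function $-y'$ is nonnegative and is supported where $w^\star=m_\calk$. For any feasible $W$, integration by parts over $[0,\pi]$ gives
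$$
\int y^2=-\int y'w^\star\le-\int y'(W+\beta W')=\int(y-\beta y')W' .
$$
The boundary terms vanish by antiperiodicity. Since $\int(y-\beta y')^2=(1+C\beta^2)\int y^2$, the Cauchy--Schwarz inequality concludes the proof.
\end{IEEEproof}

\subsection{Discussion}

\begin{itemize}
\item[(i)] The optimal current of Proposition \ref{pro3} is a square wave with continuous reversals. One waveform minimizes both the heat and the peak, so no choice between them has to be made.
\item[(ii)] All lower bounds remain valid when current and voltage limits are added. For a resistive loop, the path \eqref{path} remains optimal whenever it respects them. In Proposition \ref{pro4} a limit on $x$ may be included in $\calk$, but the minimizing sequence may need unbounded voltages.
\item[(iii)] The hypothesis $L_\ell=0$ cannot be dropped from the heat bounds of Propositions \ref{pro1} and \ref{pro2}. If $\calk$ is a line, then $m_\calk=-\infty$ almost everywhere, so $E_\beta=0$ for every $\beta>0$. The current is then concentrated in narrow pulses, whose height still obeys Proposition \ref{pro1}(ii).
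\end{itemize}

\section{A Flux Nulling Solution}
\label{sec5}

By Proposition \ref{pro1}, a turning motor cannot keep its torque above a positive level and also remove the circulating current. We now prescribe only the mean torque. Define the \emph{characteristic current} $I_{ch}$ as the value of $|x|$ at $\chi=0$. For an unsaturated motor, $I_{ch}=\phi/(L_d-\varepsilon)$.

\begin{proposition}\label{pro5}
Let $\omega>0$ be constant, let $I_{ch}>0$, and consider the limit $|x|\le I_{max}$.
\itm{(i)} If $I_{max}<I_{ch}$, no solution that respects the limit satisfies $i_c\to0$, whatever its torque.
\itm{(ii)} For every $a\in\rea$, the control \eqref{con} with
\begin{equation}\label{circ}
\chi^\star(\theta)=a\,\col(\sin2\theta,\;1+\cos2\theta)
\end{equation}
ensures $i_c\to0$ exponentially, for all initial conditions. If $I_{max}>I_{ch}$, every sufficiently small mean torque, of either sign, is obtained on such a path within the limit.
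\itm{(iii)} If the motor is unsaturated, any mean torque $\bar T$ is obtained with $a=\bar T/I_{ch}$. On that path, $|x|\le I_{ch}+2|\bar T|/\phi$.
\end{proposition}

\begin{IEEEproof}
In (i), the set $\calk=\{\chi:|x|\le I_{max}\}$ is compact and does not contain the origin. It meets the $d$ axis in the image of the segment $\{x_q=0,\ |x_d|\le I_{max}\}$, which is connected. Hence it misses a half-axis, and Proposition \ref{pro1}(ii) gives $I_c>0$.

Substituting \eqref{circ} in \eqref{w} gives $w^\star\equiv0$, so Lemma \ref{lem2} applies with $i_c^\star=0$. Along the path, $x=\col(\pm I_{ch},0)+O(a)$. The mean torque is thus a continuous function of $a$ of the form $\mp I_{ch}a+O(a^2)$, which proves (ii).

In (iii), $\tau$ equals $I_{ch}\chi_q$ plus a constant multiple of $\chi_d\chi_q$. On \eqref{circ} we have $\av{\chi_q}=a$ and $\av{\chi_d\chi_q}=0$. Finally, $|x|\le I_{ch}+|\chi|/(L_d-\varepsilon)$ and $|\chi|\le2|a|$.
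\end{IEEEproof}

\begin{remark}
As in \cite{MITetal,WANetal}, the flux through the shorted turns is cancelled. Here the torque is produced by the same three-phase winding. The price is a torque that vanishes twice per electrical turn and a stator current of the order of $I_{ch}$ or more.
\end{remark}

\section{Persistence of the Fault Signature}
\label{sec6}

The residual of the linear observer in \cite[Prop. 1]{ORTetal} converges to $\frac{2\eta}{3}|i_f|$. By \eqref{ifeq}, a controller that keeps $v_a=0$ would conceal the fault. The next result excludes this during motoring, with no excitation assumption.

\begin{proposition}\label{pro6}
Consider an unsaturated motor, and let $\Lambda_0:=\min\{|\psi|:\tau\ge T\}$ with $T>0$. Suppose that $\tau\ge T$ on a time interval during which $\theta$ goes from $\frac\pi2+j\pi$ to $\frac{3\pi}2+j\pi$, with any speed profile. Then, on that interval,
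$$
\operatorname*{ess\,sup}|i_f|\ \ge\ \frac{\eta\Lambda_0}{2L_\ell+R_iL_q/R_s}.
$$
\end{proposition}

\begin{IEEEproof}
Let $\xi:=\phi-(L_q-L_d)x_d$ be the active flux \cite{BOLetal}, so that $\psi=L_qx+\col(\xi,0)$ and $\tau=\xi x_q$. With $\lambda:=n^\top\psi$ and $\rho:=R_s/L_q$, we get
$$
\dot\lambda+\rho\lambda=v_a+\rho\,\xi\cos\theta .
$$
Let $\calg_0$ be the convex set of fluxes with $\tau\ge T$ and $\psi_q>0$. As noted after \eqref{hyp}, the rest of $\{\tau\ge T\}$ lies in $-\calg_0$. Changing the signs of the signals if necessary, we may assume $j=0$, $\xi>0$ and $\psi\in\calg_0$.

The point of $\calg_0$ nearest to the origin is $\Lambda_0n(\theta_*)$ for some $\theta_*\in(\pi,\frac{3\pi}2]$. By convexity, $\lambda\ge\Lambda_0$ when $\theta=\theta_*$. Let $t_1$ be the first such time, and let $t_0$ be the last earlier time with $\theta=\pi/2$. Then $\lambda(t_0)=-\psi_q<0$ and $\cos\theta\le0$ on $[t_0,t_1]$. Hence
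$$
\Lambda_0\le\int_{t_0}^{t_1}e^{-\rho(t_1-t)}v_a\,dt .
$$
Insert \eqref{ifeq} and integrate by parts. With $q:=e^{-\rho(t_1-t_0)}$, we find that $\eta\Lambda_0$ is at most $\operatorname*{ess\,sup}|i_f|$ times
$$
L_\ell(1+q)+(R_i+\rho L_\ell)\frac{1-q}{\rho}\le2L_\ell+\frac{R_i}{\rho},
$$
which is the claim.
\end{IEEEproof}

\section{Numerical Examples}
\label{sec7}

The values below come from evaluating the formulas above. No simulation or experiment is reported.

For an unsaturated IPMSM with a resistive loop, the gains of Proposition \ref{pro3} depend only on $s_\infty/\sqrt{2b}$. This ratio is small when the reluctance torque dominates and large when the magnet torque does. Table \ref{tab1} lists three cases.

\begin{table}[h]
\centering
\caption{Optimal control relative to optimal field weakening}\label{tab1}
\begin{tabular}{|l|c|c|c|}
\hline
$s_\infty/\sqrt{2b}$&$\to0$&$1$&$\to\infty$\\ \hline
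Heat, $2E^\star/\Lambda^2$&0.87&0.83&0.81\\ \hline
Peak current, $\kappa/\Lambda$&0.72&0.66&0.64\\ \hline
\end{tabular}
\end{table}

The test motor of \cite{ZEZmit} has $R_s=0.63\,\Omega$, $L_d=L_q=1.68$ mH, $\phi=9.05$ mWb and $I_{max}=8$ A. Its most severe fault corresponds to $\eta=0.08$, $R_f=16.1$ m$\Omega$ and $L_\ell\approx23\,\mu$H. These give $\varepsilon\approx0.23$ mH and $I_{ch}\approx6.23$ A.

At $\omega=1400$ rad/s we have $\beta\approx0.51$. With torque bounded away from zero, the peak current is then at least about $0.54\,I_{fw}$. On the path \eqref{circ}, in contrast, the largest value of $|x|$ is $\av{x_q}+(\av{x_q}^2+I_{ch}^2)^{1/2}$, so the limit allows $\av{x_q}\approx1.57$ A. According to the model, this motor can deliver about one fifth of its maximal healthy torque with no circulating current. For the motor simulated in \cite{ORTetal}, $I_{ch}$ exceeds $100$ A, and Proposition \ref{pro5}(i) rules this out at any lower current limit.

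\section{Concluding Remarks}
\label{sec8}

A torque of constant sign forces the stator flux to wind around the origin, and hence to alternate in the shorted turns. This limits what any controller can gain over field weakening. The gain is at most about $46\%$ in peak circulating current and, for a resistive loop, $19\%$ in heat. At constant speed we have found the optimum for resistive loops under Assumption \ref{ass1}, and the infimum of the heat for inductive loops, both without a voltage limit. Removing the circulating current is incompatible with a positive lower bound on the torque, and it needs a magnetizing current limit no smaller than the characteristic current.

The following questions remain open:
\begin{itemize}
\item the exact optimum under an active voltage limit;
\item the best factor in Proposition \ref{pro2}(iii), which lies between $\pi^2/8$ and $5/4$;
\item adaptive versions of \eqref{con}, and their experimental evaluation on machines with spatial harmonics.
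\end{itemize}

\appendices

\section{List of Acronyms}
\label{appa}
\begin{center}
\begin{tabular}{ll}
IPMSM&Interior PMSM\\
ITSCF&Inter-turn short-circuit fault\\
PMSM&Permanent magnet synchronous motor
\end{tabular}
\end{center}

\section{Construction of the Optimal Path}
\label{appb}

We prove Lemma \ref{lem3} in three steps.

\emph{Step 1: the obstacle.} The function $\Gamma$ is positive, increasing and strictly convex, and it blows up at $s_\infty$. Hence $\Gamma_s$ is a bijection onto $(0,\infty)$. For $\theta\in(0,\pi/2)$, the minimizer $\sigma(\theta)$ of $f(\theta,\cdot)$ is the solution of $\Gamma_s(\sigma)=\cot\theta$, and it is $C^1$. Differentiating $m=f(\theta,\sigma)$ gives
\begin{align*}
m'&=\Gamma(\sigma)\cos\theta+\sigma\sin\theta,\\
m''&=-m-\frac{1}{\Gamma_{ss}(\sigma)\sin^3\theta}.
\end{align*}
As $\theta\to0$ we have $\sigma\to s_\infty$, so $m'\to+\infty$ and $m(0^+)\ge-s_\infty$. As $\theta\to\pi/2$ we have $\sigma\to-\infty$, so $m'\to-\infty$ and $m(\frac\pi2^-)\ge\inf\Gamma$.

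The point of $\calg$ nearest to the origin is normal to the graph. It thus equals $-\Lambda n(\theta_0)$ for some $\theta_0\in(0,\pi/2)$, and $m\le m(\theta_0)=\Lambda$. The set $\{m>0\}$ is an interval, because $n$ at an intermediate angle is a positive combination of its values at the two outer angles. On this interval $m''<0$.

\emph{Step 2: the string.} By Step 1, $0<\kappa<\infty$. Definition \eqref{kappa} is equivalent to
\begin{equation}\label{sep}
\sup_\theta\,[m(\theta)-\kappa\theta]+\sup_\theta\,[m(\theta)+\kappa\theta]=\kappa\pi .
\end{equation}
By the limits of $m'$, both suprema are attained in $(0,\pi/2)$. Let $\theta_1$ and $\theta_2$ be any respective maximizers. Then $m'(\theta_1)=\kappa=-m'(\theta_2)$, so $\theta_1\ne\theta_2$. Comparing the two maximizers gives
$$
|m(\theta_2)-m(\theta_1)|\le\kappa(\theta_2-\theta_1),
$$
whence $\theta_1<\theta_2$. Together with \eqref{sep}, this yields
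$$
2\min\{m(\theta_1),m(\theta_2)\}\ge\kappa\,[\pi-2(\theta_2-\theta_1)]>0 .
$$
Both points therefore lie in the interval $\{m>0\}$, where $m'$ is strictly decreasing. So they are unique and they enclose $\theta_0$, which proves (i).

By \eqref{sep}, the straight part of \eqref{string} ends at the value $-m(\theta_1)$. The slopes match at both junctions, which proves (ii).

Uniqueness of the maximizers also gives $w^\star>m$ on $(0,\theta_1)\cup(\theta_2,\pi/2)$. The gap $w^\star-m$ grows toward the ends of $(0,\pi/2)$ in a neighborhood of each, by the limits of $m'$. Hence
\begin{equation}\label{ends}
w^\star(0)>-s_\infty,\qquad w^\star(\pi/2)>\inf\Gamma .
\end{equation}

\emph{Step 3: the path.} On $[\theta_1,\theta_2]$ put $s^\star=\sigma$. For $\theta\in(\theta_2,\theta_1+\pi)$, the set $S_\theta:=\{s:f_s(\theta,s)>0\}$ is an interval, with the following image under $f(\theta,\cdot)$.
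\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc}
$\theta$&$S_\theta$&$f(\theta,S_\theta)$\\ \hline
$(\theta_2,\pi/2)$&$(\sigma(\theta),s_\infty)$&$(m(\theta),\infty)$\\
$\pi/2$&$(-\infty,s_\infty)$&$(\inf\Gamma,\infty)$\\
$(\pi/2,\pi)$&$(-\infty,s_\infty)$&$\rea$\\
$\pi$&$(-\infty,s_\infty)$&$(-\infty,s_\infty)$\\
$(\pi,\pi+\theta_1)$&$(-\infty,\sigma(\theta-\pi))$&$(-\infty,-m(\theta-\pi))$
\end{tabular}
\end{center}
By Step 2, \eqref{ends} and antiperiodicity, $w^\star(\theta)$ belongs to the image in every case. Let $s^\star(\theta)$ be its unique preimage in $S_\theta$. By the implicit function theorem, $s^\star$ is $C^1$ on $(\theta_2,\theta_1+\pi)$, with
\begin{equation}\label{sprime}
s^{\star\prime}=\frac{-\kappa-f_\theta(\theta,s^\star)}{f_s(\theta,s^\star)} .
\end{equation}

It remains to examine the two ends. Let $h:=\theta-\theta_2\downarrow0$. Then
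$$
f(\theta,s^\star)-f(\theta,\sigma)=w^\star-m=\tfrac12|m''(\theta_2)|h^2+o(h^2).
$$
Since $f(\theta,\cdot)$ is convex and $f_{ss}$ is continuous and positive, $s^\star-\sigma$ and $f_s(\theta,s^\star)$ are both asymptotic to positive multiples of $h$. The numerator of \eqref{sprime} equals $m'(\theta_2)-m'(\theta)+O(s^\star-\sigma)$, which is $O(h)$. Thus $s^\star\to\sigma(\theta_2)$ with bounded derivative.

The same argument, applied to $-f$ as $\theta\uparrow\theta_1+\pi$, gives $s^\star\to\sigma(\theta_1)$ with bounded derivative. The $\pi$-periodic extension of $s^\star$ is therefore Lipschitz. Since $f$ and $w^\star$ are antiperiodic in $\theta$, this proves (iii). \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{ORTetal} R. Ortega, A. Bobtsov, L. Fang, O. Texis-Loaiza, and J. Schiffer, ``Interturn fault detection in IPMSMs: Two adaptive observer-based solutions,'' arXiv:2505.23125, 2025.

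\bibitem{ZEZmit} L. Zezula, M. Kozovsky, L. Buchta, and P. Blaha, ``Interturn short circuit fault mitigation in PMSMs,'' arXiv:2607.29195, 2026.

\bibitem{MITetal} A. J. Mitcham, G. Antonopoulos, and J. J. A. Cullen, ``Implications of shorted turn faults in bar wound PM machines,'' \emph{IEE Proc. Electr. Power Appl.}, vol. 151, no. 6, 2004.

\bibitem{WANetal} B. Wang, J. Wang, A. Griffo \emph{et al.}, ``A turn fault mitigation strategy based on current injection technique for a triple 3-phase PMA SynRM,'' \emph{IEEE Trans. Ind. Electron.}, vol. 67, no. 4, pp. 2511--2522, 2020.

\bibitem{WANATAHOW} J. Wang, K. Atallah, and D. Howe, ``Optimal torque control of fault-tolerant permanent magnet brushless machines,'' \emph{IEEE Trans. Magn.}, vol. 39, no. 5, pp. 2962--2964, 2003.

\bibitem{WELetal} B. A. Welchko, T. M. Jahns, W. L. Soong, and J. M. Nagashima, ``IPM synchronous machine drive response to symmetrical and asymmetrical short circuit faults,'' \emph{IEEE Trans. Energy Convers.}, vol. 18, no. 2, 2003.

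\bibitem{CINetal} J. G. Cintron-Rivera, S. N. Foster, and E. G. Strangas, ``Mitigation of turn-to-turn faults in fault tolerant permanent magnet synchronous motors,'' \emph{IEEE Trans. Energy Convers.}, vol. 30, no. 2, 2015.

\bibitem{FORetal} G. Forstner, A. Kugi, and W. Kemmetm\"uller, ``Fault-tolerant torque control of a three-phase permanent magnet synchronous motor with inter-turn winding short circuit,'' \emph{Control Eng. Pract.}, vol. 113, 2021.

\bibitem{ZEZmod} L. Zezula \emph{et al.}, ``Discrete-time modeling of interturn short circuits in interior PMSMs,'' arXiv:2504.12193, 2025.

\bibitem{LIFSET} M. Lifshits and E. Setterqvist, ``Energy of taut strings accompanying Wiener process,'' arXiv:1405.1651, 2014.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952.

\bibitem{SOOMIL} W. L. Soong and T. J. E. Miller, ``Field-weakening performance of brushless synchronous AC motor drives,'' \emph{IEE Proc. Electr. Power Appl.}, vol. 141, no. 6, 1994.

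\bibitem{JEBetal} A. K. Jebai, P. Combes, F. Malrait, P. Martin, and P. Rouchon, ``Energy-based modeling of electric motors,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014.

\bibitem{BOLetal} I. Boldea, M. C. Paicu, and G.-D. Andreescu, ``Active flux concept for motion-sensorless unified AC drives,'' \emph{IEEE Trans. Power Electron.}, vol. 23, no. 5, 2008.

\end{thebibliography}

\end{document}
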